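# Optimal Matching via Generative Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability flow of a symmetric stochastic interpolant from a law to itself brings every point back to where it started. Between two independent samples of that law it cannot do so, because each path leaves from a point of the first sample and arrives at a point of the second. We ask where it arrives. For a positive Lipschitz density on a planar convex body and Brownian-bridge noise, the path arrives at the partner assigned by the optimal matching, up to an error negligible beside the distance travelled. The flow is explicit and solves no optimisation problem, yet its expected quadratic cost is $1+o(1)$ times the minimum. For a general regular schedule, the ratio converges to $1+\chi^2$, where $\chi^2$ measures how far the direction of one explicit random vector is from uniform. For the linear schedule on the unit square, this limit exceeds one at every noise level and tends to $\pi/3$ as the noise vanishes. We also find the limit law of the displacement, and we obtain the optimal order in higher dimensions.

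**Keywords:** stochastic interpolants, probability flow, time reflection, random matching, optimal transport

## 1 Introduction

A drop of dye in a viscous fluid can be sheared until it disappears, and it reappears when the shear is reversed. It does not come back exactly, and the small miss records the molecular fluctuations that the continuum description leaves out.

Generative processes offer a statistical version of this experiment. English, Fukumizu and Suzuki (2026) join two distributions by a stochastic interpolant with a symmetric schedule. When the distributions agree, the second half of the probability flow undoes the first, so every path is closed. They also construct this bridge between two finite samples, where its velocity is explicit, and they use its marginals for a two-sample test.

Their test never follows the paths of the empirical bridge. These paths cannot close, even under the null hypothesis, because the two samples are disjoint. *Where does such a path land?*

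The ends of the paths couple the two samples, so their cost is at least that of the optimal matching. There is little apparent reason for it to be close. The bridge weights all cross pairs equally, and its paths make excursions of order one. Probability flows are also known not to be optimal transports in general. The standard upper bound is the cost of the independent coupling (Liu et al., 2022), which does not decrease with the sample size. We show that in the plane the bridge nevertheless attains the optimal cost, including its constant, up to an explicit defect that a suitable schedule removes.

**Contributions:** **(i)** We find the exact asymptotic cost of the empirical bridge in the plane, and with it a necessary and sufficient condition for asymptotic optimality (Theorem 4.1). **(ii)** We show that, to leading order, the excess cost equals the mean squared distance from the landing point to the optimal partner, and we identify the limit law of the displacement (Theorem 4.1). **(iii)** We evaluate the defect. It vanishes for Brownian-bridge noise, and it is at most $1/256$ for the linear schedule at the amplitudes required in the Gaussian power analysis of English et al. (Proposition 3.4). **(iv)** As a by-product, we obtain the optimal order $n^{-2/d}$ for $d\ge3$, under a condition on the amplitude (Theorem 4.2).

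Section 5 places these results in the literature.

## 2 Preliminaries

### 2.1 Stochastic Interpolants

Let $x_0$, $x_1$ and $z\sim\mathcal N(0,\mathbb I)$ be independent vectors in $\mathbb R^d$, with $x_0$ and $x_1$ bounded. The stochastic interpolant of Albergo et al. (2025) is $x_t=\alpha_tx_0+\beta_tx_1+\gamma_tz$. We write $\rho_t$ for its density, $v_t(x)=\mathbb E[\dot x_t\mid x_t=x]$ for its velocity and $j_t=\rho_tv_t$ for its current.

**Definition 2.1 (Regular schedule).** A schedule is regular if $\beta,\gamma\in C^2[0,1]$ are nondecreasing on $[0,1/2]$ and
$$\alpha_t=1-\beta_t=\beta_{1-t},\qquad \gamma_{1-t}=\gamma_t,\qquad \beta_0=\gamma_0=0,\qquad \dot\gamma_0>0 .$$
Its endpoint slopes are $b=\dot\beta_0\ge0$ and $\sigma=\dot\gamma_0$.

**Example 2.2.** The *linear schedule* of English et al. has $\beta_t=t$ and $\gamma_t=\sigma t(1-t)$, so $b=1$. The *Brownian bridge* $(1-u)x_0+ux_1+\varsigma\sqrt{u(1-u)}\,z$, with any $\varsigma>0$, becomes regular under the time change $u=\sin^2(\pi t/2)$, and then $b=0$. A time change does not affect the ends of the paths.

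We drop the time index on the coefficients when it is clear. For $t\in(0,1/2]$, we have $\alpha\ge1/2$, $\gamma\asymp t$, $\dot\gamma/\gamma=1/t+O(1)$ and $\beta/\gamma=b/\sigma+O(t)$. Moreover,
$$\dot x_t=\dot\beta(x_1-x_0)+\dot\gamma z=\frac{\dot\gamma}{\gamma}(x_t-x_0)+\eta\,(x_1-x_0),\qquad \eta=\dot\beta-\frac{\beta\dot\gamma}{\gamma}=O(t). \tag{1}$$
Differentiating the Gaussian weights in the conditional expectation gives
$$\gamma\nabla v_t(x)=\dot\gamma\,\mathbb I-\operatorname{Cov}(\dot x_t,z\mid x_t=x). \tag{2}$$

Thus $v_t$ is Lipschitz in space, locally uniformly in $t\in(0,1)$. By the continuity equation, the *probability flow* $\dot X_t=v_t(X_t)$ started from $X_{1/2}\sim\rho_{1/2}$ satisfies $X_t\sim\rho_t$. Jensen's inequality gives $\mathbb E|\dot X_t|^2\le\mathbb E|\dot x_t|^2\le C$. Hence the limits $X_0$ and $X_1$ exist almost surely, have the laws of $x_0$ and $x_1$, and satisfy
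$$\|X_t-X_0\|_2+\|X_{1-t}-X_1\|_2\le Ct. \tag{3}$$

### 2.2 Random Matching

Throughout, $\Omega\subseteq\{|x|\le L\}$ is a compact convex set with nonempty interior and volume $|\Omega|$. The probability density $\mu$ is positive and Lipschitz on $\Omega$, vanishes elsewhere, and has mean $m$. We draw independent samples $\{x_0^{(i)}\}_{i\le n}$ and $\{x_1^{(j)}\}_{j\le n}$, each i.i.d. from $\mu$, with empirical measures $\widehat\rho_0$ and $\widehat\rho_1$.

The optimal matching $T_n$ is the bijection from the first sample to the second that minimises $n^{-1}\sum_i|T_n(x_0^{(i)})-x_0^{(i)}|^2$. Its cost $\mathcal W_n$ is also the minimum over all couplings of $\widehat\rho_0$ and $\widehat\rho_1$. For $d=2$, Ambrosio, Goldman and Trevisan (2022) proved that $\mathbb E\mathcal W_n/\omega_n\to1$, where
$$\omega_n=\frac{|\Omega|\log n}{2\pi n}.$$

**Notation:** We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_p$ for the $L^p$ norm over all randomness, and $G_h$ for the density of $\mathcal N(0,h^2\mathbb I)$. For $x\in\Omega$, $r(x)$ is the distance to $\partial\Omega$, and convexity gives $\mu\{r\le\tau\}\le C\tau$. Constants $C,c>0$ may depend on $\mu$, the schedule and fixed moment orders, but not on $n$, $t$ or $x$. We take $n$ sufficiently large.

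## 3 Matching via Generative Processes

### 3.1 The Bridge Coupling

From now on, $\rho_t$, $v_t$, $j_t$ and $X_t$ refer to the *population* bridge, in which $x_0,x_1\sim\mu$. Its flow map from time $t$ to time $s$ is $\Phi_{t\to s}$. Hats refer to the bridge between $\widehat\rho_0$ and $\widehat\rho_1$. With $z_{ij}=(x-\alpha x_0^{(i)}-\beta x_1^{(j)})/\gamma$, its velocity is
$$\widehat v_t(x)=\frac{\sum_{i,j}G_1(z_{ij})\{\dot\beta(x_1^{(j)}-x_0^{(i)})+\dot\gamma z_{ij}\}}{\sum_{i,j}G_1(z_{ij})}.$$

**Definition 3.1 (Bridge coupling).** Given the data, draw $\widehat X_{1/2}\sim\widehat\rho_{1/2}$ and follow $\widehat v_t$ to both ends of the time interval. The bridge coupling is the conditional law of $(\widehat X_0,\widehat X_1)$, and its cost is
$$\mathcal C_n=\mathbb E\big[|\widehat X_1-\widehat X_0|^2\mid\text{data}\big]\ge\mathcal W_n .$$

For $d=1$, both ends are nondecreasing functions of $\widehat X_{1/2}$, so $\mathcal C_n=\mathcal W_n$. We therefore assume $d\ge2$.

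### 3.2 A Displacement Identity

By the reflection symmetry of English et al., $\widehat X'_t=\widehat X_{1-t}$ is the probability flow of the bridge with the two samples exchanged, whose velocity is $\widehat v'_t=-\widehat v_{1-t}$. Both halves of the path are thus perturbations of the same population flow.

**Proposition 3.2 (Displacement identity).** For $0<s\le t\le1/2$, put
$$U_t=\Phi_{t\to s}(\widehat X_t),\qquad D_t=\nabla\Phi_{t\to s}(\widehat X_t)\,(\widehat v_t-v_t)(\widehat X_t),$$
and define $U'_t$ and $D'_t$ likewise from $\widehat X'_t$ and $\widehat v'_t$. Then $\dot U_t=D_t$, and
$$\widehat X_{1-s}-\widehat X_s=\int_s^{1/2}(D_t-D'_t)\,dt. \tag{4}$$

*Proof.* The map $\Phi_{t\to s}$ is constant along population paths, so $\partial_t\Phi_{t\to s}+\nabla\Phi_{t\to s}\,v_t=0$. The chain rule gives $\dot U_t=D_t$ and $\dot U'_t=D'_t$. Finally, $U_s=\widehat X_s$, $U'_s=\widehat X_{1-s}$ and $U_{1/2}=U'_{1/2}$. ∎

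The excursion of order one has cancelled in (4), leaving only sampling errors.

### 3.3 The Angular Defect

Let $d=2$. Seen from the moving population, the mass of an observation initially spreads with the random velocity
$$V=b(x_1-m)+\sigma z .$$
Let $k$ be the density of $V$. The direction $V/|V|$ has density $a(\theta)=\int_0^\infty u\,k(u\theta)\,du$ with respect to arc length on the unit circle.

**Definition 3.3 (Angular defect).** We set
$$\chi^2=2\pi\int a(\theta)^2\,d\theta-1,\qquad \Sigma_k=\int\theta\theta^\top a(\theta)^2\,d\theta .$$

The defect $\chi^2$ is the chi-squared divergence of $V/|V|$ from the uniform law, and $\operatorname{tr}\Sigma_k=(1+\chi^2)/(2\pi)$.

**Proposition 3.4 (Values of the defect).**

(i) If $b=0$, or if $\mu$ is rotationally symmetric about $m$, then $\chi^2=0$.

(ii) If $\sigma\ge2bL$, then $\chi^2\le(bL/\sigma)^4$.

(iii) For uniform $\mu$ and the linear schedule, $1+\chi^2\to2\pi\,\mathbb E|x_0-m|^2/|\Omega|$ as $\sigma\downarrow0$. On the unit square, this limit is $\pi/3$, and $\chi^2>0$ for every $\sigma>0$.

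*Proof.* (i) In both cases $V$ is rotationally symmetric.

(ii) Let $\xi=b^2(x_0-m)\cdot(x_1-m)/\sigma^2$, so that $\mathbb E\xi=0$ and $|\xi|\le1$. Data processing and a Gaussian integral give
$$\chi^2\le\int\frac{k^2}{G_\sigma}-1=\mathbb Ee^{\xi}-1\le\mathbb E\xi^2\le(bL/\sigma)^4 ,$$
where the last step uses $\mathbb E|x_0-m|^2\le L^2$.

(iii) Let $\varrho(\theta)$ be the distance from $m$ to $\partial\Omega$ in direction $\theta$. For $\sigma\le1$, we have $k(w)\le|\Omega|^{-1}\mathbb P(|z|\ge|w|-2L)$. Dominated convergence gives $a\to\varrho^2/(2|\Omega|)$ and
$$\int a^2\to\frac1{4|\Omega|^2}\int\varrho^4=\frac{\mathbb E|x_0-m|^2}{|\Omega|},$$
which equals $1/6$ on the unit square.

Given $x_1$ and $|V|$, the angle of $V$ has a von Mises law centred at $\arg(x_1-m)$, whose centred cosine moments are positive. Hence $\mathbb E[\cos(4\arg V)\mid x_1]$ is a positive function of $|x_1-m|$ times $\cos(4\arg(x_1-m))$. The latter integrates to zero over circles about $m$ contained in the square. A larger circle meets the square in four arcs centred on the diagonals, of angular half-width $\vartheta<\pi/4$, and each contributes $-\frac12\sin4\vartheta<0$. So $\mathbb E\cos(4\arg V)<0$, and $a$ is not constant. ∎

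The Gaussian signal theorem of English et al. uses an amplitude of at least $4L$, for which (ii) gives $\chi^2\le1/256$. In contrast, the limit in (iii) is unbounded over thin rectangles.

## 4 Cost Guarantees

### 4.1 Where the Paths Land

**Theorem 4.1 (Exact asymptotics in the plane).** Let $d=2$, and fix any regular schedule. As $n\to\infty$, the following hold.

(i) The cost satisfies
$$\mathbb E\,\mathcal C_n=\Big\{1+\chi^2+O\Big(\frac{\log\log n}{\sqrt{\log n}}\Big)\Big\}\frac{|\Omega|\log n}{2\pi n},\qquad \frac{\mathbb E\,\mathcal C_n}{\mathbb E\mathcal W_n}\to1+\chi^2 .$$

(ii) The distance from the landing point to the optimal partner satisfies
$$\frac{\mathbb E|\widehat X_1-T_n(\widehat X_0)|^2}{\mathbb E\mathcal W_n}\to\chi^2 .$$

(iii) The pair $\big(\widehat X_0,\sqrt{n/\log n}\,(\widehat X_1-\widehat X_0)\big)$ converges in law to $(Y,\mu(Y)^{-1/2}\mathsf N)$, where $Y\sim\mu$ and $\mathsf N\sim\mathcal N(0,\Sigma_k)$ are independent.

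The bridge is therefore asymptotically optimal exactly when $V$ has a uniform direction. For the Brownian bridge, this holds for every $\mu$ and every noise amplitude.

**Theorem 4.2 (Optimal order in higher dimensions).** If $d\ge3$ and the schedule is regular with $bL<\sqrt2\,\sigma$, then
$$cn^{-2/d}\le\mathbb E\mathcal W_n\le\mathbb E\,\mathcal C_n\le Cn^{-2/d}.$$

**Proof idea:** The population velocity has gradient of order $1/t$ near $\partial\Omega$, but a one-sided bound keeps the backward flow stable. This gives $\|D_t\|_2\le C(nt^d)^{-1/2}$, which suffices for $d\ge3$. In the plane, all dyadic scales between $n^{-1/2}$ and $1$ contribute equally. We can then discard $O(\log\log n)$ scales at each end and linearise the rest. After integration in time, an observation moves the mass at distance $\varrho$ in direction $\theta$ by $a(\theta)\theta/\varrho$. Optimal transport moves it by $\theta/(2\pi\varrho)$, and $\chi^2$ is the relative energy of the difference.

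### 4.2 Conditional Laws along the Population Bridge

Fix $t\in(0,1/2]$ and $x\in\mathbb R^d$. Let $\bar x$ be the point of $\Omega$ nearest to $x$, and put $R=|x-\bar x|/\gamma$. A subscript $x$ denotes conditioning on $x_t=x$. Under $\mathbb P_x$, the pair $(x_1,z)$ has density
$$\frac{\mu(x_0)}{\alpha^d\rho_t(x)}\,\mu(x_1)G_1(z),\qquad x_0=\frac{x-\beta x_1-\gamma z}{\alpha}, \tag{5}$$
and $|z|\ge R$, because $\alpha x_0+\beta x_1\in\Omega$.

**Lemma 4.3 (Conditional bounds).**

(i) $c(1+R)^{-2d}e^{-R^2/2}\le\rho_t(x)\le C$.

(ii) For each $q\ge1$, $\mathbb E_x(|z|^2-R^2)^q\le C\log^q(2+R)$. In particular, $\mathbb E_x|z|^q\le C(1+R)^q$ and $|v_t(x)|\le C(1+R)$.

(iii) If $x$ is interior to $\Omega$ and $r=r(x)$, then
$$\rho_t(x)=\mu(x)+O(t/r),\qquad v_t(x)=b(m-x)+O(t/r),\qquad |\nabla v_t(x)|\le C/r .$$

*Proof.* (i) We have $\rho_t\le\alpha^{-d}\sup\mu$. For the lower bound, let $\tau=1/(1+R)$. By convexity, the event $\{|x_0-\bar x|\le\tau t,\ |x_1-\bar x|\le\tau\}$ has probability at least $c\tau^{2d}t^d$. On this event,
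$$|x-\alpha x_0-\beta x_1|^2/\gamma^2\le(R+C\tau)^2\le R^2+C.$$
Now use $\rho_t(x)=\mathbb EG_\gamma(x-\alpha x_0-\beta x_1)$.

(ii) By (5) and (i),
$$\mathbb E_xe^{(|z|^2-R^2)/4}\le C(1+R)^{2d}\int_{|z|\ge R}e^{-(|z|^2-R^2)/4}\,dz\le C(1+R)^{3d}.$$
Integrating the resulting tail bound gives the moments, and (1) then bounds $v_t$.

(iii) For all $y\in\mathbb R^d$, including points outside $\Omega$, we have $|\mu(y)-\mu(x)|\le C|y-x|/r$. In (5), $|x_0-x|\le Ct(1+|z|)$. Integrating (5) gives $\alpha^d\rho_t(x)=\mu(x)+O(t/r)$. By (i), the first factor in (5) is then $1+O(t(1+|z|)/r)$.

Since $\dot x_t=\dot\beta(x_1-x)+\dot\gamma z+O(t(1+|z|))$, we obtain the expansion of $v_t$ and $\operatorname{Cov}_x(\dot x_t,z)=\dot\gamma\mathbb I+O(t/r)$. The gradient bound follows from (2). ∎

### 4.3 Stability of the Backward Flow

Put $\lambda=b^2L^2/(4\sigma^2)$.

**Lemma 4.4 (One-sided gradient bound).** For every unit vector $\theta$,
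$$-\theta^\top\nabla v_t(x)\,\theta\le\lambda/t+C .$$
If $d=2$ and $R\ge1$, the same holds with $\lambda$ replaced by $C\log(2+R)/R$.

*Proof.* Write $A_0=\alpha x_0/\gamma$ and $A_1=\beta x_1/\gamma$. Then $z=x/\gamma-A_0-A_1$ and $|A_1|\le\beta L/\gamma\le C$.

*Step 1: flatten the density.* Let $\mathbb P^\flat$ be the law of $(x_0,x_1)$ with density proportional to $\mathbf 1_\Omega(x_0)\mu(x_1)G_1(z)$. Let $M(y)$ be the mean of $\mathcal N(y,\mathbb I)$ conditioned on the convex set $\alpha\Omega/\gamma$. This conditioned law satisfies $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ (Brascamp and Lieb, 1976). Hence its covariance $\nabla M(y)$ lies between $0$ and $\mathbb I$, and its fourth central moments are bounded.

Set $\bar A=\mathbb E^\flat[A_0\mid x_1]=M(x/\gamma-A_1)$ and $A_*=M(x/\gamma)$. Then $|\bar A-A_*|\le C$ and $\mathbb E^\flat|A_0-A_*|^4\le C$. The density of $\mathbb P_x$ with respect to $\mathbb P^\flat$ is $\mu(x_0)/\mathbb E^\flat\mu(x_0)$. It is bounded above and below, and it equals $1+O(t(1+|A_0-A_*|))$ because $\mu$ is Lipschitz on $\Omega$. The covariances of $(A_0,A_1)$ under the two laws are therefore bounded and differ by $O(t)$. By (1) and (2),
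$$t\nabla v_t(x)=\mathbb I-\operatorname{Cov}^\flat(A_0,A_0+A_1)+O(t)=\big\{\mathbb I-\mathbb E^\flat\operatorname{Cov}^\flat(A_0\mid x_1)\big\}-N+O(t),$$
where $N=\operatorname{Cov}^\flat(\bar A,\bar A+A_1)$. The matrix in braces is positive semidefinite, so it remains to bound $\theta^\top N\theta$ from above.

*Step 2: symmetrise.* Take an independent copy $(\bar A',A_1')$ under $\mathbb P^\flat$, and put $\Delta=A_1-A_1'$. Then $\bar A-\bar A'=-Q\Delta$, where $Q$ is an average of $\nabla M$ along a segment. Thus $Q$ is symmetric with $0\preceq Q\preceq\mathbb I$, and
$$N=-\tfrac12\mathbb E^\flat\big[Q\Delta\,((\mathbb I-Q)\Delta)^\top\big],\qquad \operatorname{tr}N\le0 .$$
The inequality $-uw\le(u-w)^2/4$ gives
$$\theta^\top N\theta\le\tfrac18\mathbb E^\flat\big(\theta\cdot(2Q-\mathbb I)\Delta\big)^2\le\tfrac18\mathbb E^\flat|\Delta|^2\le\frac{\beta^2L^2}{4\gamma^2}=\lambda+O(t).$$

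*Step 3: the plane.* Let $\nu=(x-\bar x)/|x-\bar x|$. The depths $\zeta_0=\alpha\,\nu\cdot(\bar x-x_0)/\gamma$ and $\zeta_1=\beta\,\nu\cdot(\bar x-x_1)/\gamma$ are nonnegative, and $\nu\cdot z=R+\zeta_0+\zeta_1$. Hence $\zeta_0+\zeta_1\le(|z|^2-R^2)/(2R)$.

By Lemma 4.3(ii) and the comparability of the two laws, $\nu\cdot\bar A$ and $\nu\cdot A_1$ have standard deviations at most $C\log(2+R)/R$ under $\mathbb P^\flat$. In the basis $(\nu,\nu^\perp)$, the Cauchy–Schwarz inequality bounds the three entries of $N$ that involve $\nu$ by the same order. Since $\operatorname{tr}N\le0$, the fourth entry has an upper bound of this order too. ∎

**Proposition 4.5 (Integrable Jacobians).** Let $1\le q<\infty$. If $d=2$ or $q\lambda<1$, then $\|\nabla\Phi_{t\to s}(X_t)\|_q\le C$ uniformly over $0<s\le t\le1/2$.

*Proof.* Let $r_0=r(X_0)$, which is positive almost surely. The speed is bounded in $\Omega$ by Lemma 4.3(ii). So for a small constant $c_0$, we have $|X_u-X_0|\le r_0/2$ up to time $u_0=c_0r_0\le1/2$. On this interval, Lemma 4.3(iii) gives $|\nabla v_u(X_u)|\le C/r_0$. Grönwall's inequality, run backwards in time, yields
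$$\log|\nabla\Phi_{t\to s}(X_t)|\le C+\int_{u_0}^{1/2}\max_{|\theta|=1}\big(-\theta^\top\nabla v_u(X_u)\theta\big)_+\,du . \tag{6}$$
By Lemma 4.4, the Jacobian is at most $Cr_0^{-\lambda}$. Since $\mathbb P(r_0\le\tau)\le C\tau$, this settles the case $q\lambda<1$.

For $d=2$, we show that a path crosses the boundary layer in bounded logarithmic time. Fix $K\ge1$, let $h$ be the support function of $\Omega$, and put
$$S_u=\max_{|\theta|=1}\frac{\theta\cdot X_u-h(\theta)}{\gamma_u}.$$
This equals $R$ when $X_u\notin\Omega$, and $-r(X_u)/\gamma_u$ otherwise. In particular, $S_{u_0}\ge-C$. For fixed $\theta$, (1) gives
$$\frac{d}{du}\frac{\theta\cdot X_u-h(\theta)}{\gamma_u}=\frac{\dot\gamma}{\alpha\gamma}\,\mathbb E_{X_u}\zeta+O(1),\qquad \zeta=\frac{\alpha(h(\theta)-\theta\cdot x_0)}{\gamma}\ge0 .$$
If $S_u<K$, the density (5) is at most $C_K\mu(x_1)G_1(z)$. Since $\zeta$ equals $\theta\cdot z$ plus a function of $x_1$, we get $\mathbb P_{X_u}(0\le\zeta\le\tau)\le C_K\tau$, and hence $\mathbb E_{X_u}\zeta\ge c_K$.

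The function $S$ is locally Lipschitz, and its derivative, where it exists, is that of any maximising direction. So $\dot S_u\ge c_K/u-C_K$ almost everywhere on $\{S_u<K\}$. Integrating the derivative of $\min\{S_u,K\}$ gives
$$\int_{u_0}^{1/2}\mathbf 1\{S_u<K\}\,\frac{du}{u}\le C_K .$$
In (6), use the first bound of Lemma 4.4 when $S_u<K$ and the second otherwise. The Jacobian is then at most $C_Kr_0^{-C\log(2+K)/K}$, where the constant in the exponent does not depend on $K$. For $K$ large, this lies in $L^q$. ∎

### 4.4 Velocity Errors along the Empirical Path

From now on, we take $s=n^{-1/d}$ in Proposition 3.2. For $t\in[s,1/2]$, write $\epsilon_t=(nt^d)^{-1/2}\le1$. For fixed $x$ and a function $g(x_0,x_1,z)$, define the cross-pair average
$$\langle g\rangle=\frac1{n^2}\sum_{i,j}\frac{G_1(z_{ij})}{\gamma^d\rho_t(x)}\,g(x_0^{(i)},x_1^{(j)},z_{ij}),$$
whose mean is $\mathbb E_xg$.

**Lemma 4.6 (Velocity errors).**

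(i) If $|g|\le C(1+|z|)^C$ on the support of $\mathbb P_x$, then $\|\langle g\rangle-\mathbb E_xg\|_q\le C(1+R)^C\epsilon_t$ for each $q<\infty$.

(ii) Let $2\le p<\infty$. If $d=2$ or $p\lambda<1$, then $\|D_t\|_p=\|D'_t\|_p\le C\epsilon_t$.

*Proof.* (i) By Lemma 4.3(i) and $|z_{ij}|\ge R$, each summand is bounded by $C(1+R)^Ct^{-d}$. Its first absolute moment is $\mathbb E_x|g|\le C(1+R)^C$, so its second moment is also at most $C(1+R)^Ct^{-d}$.

Following Hoeffding (1963), group the pairs by $j-i$ modulo $n$. This writes $\langle g\rangle$ as a mean of $n$ averages, each of $n$ i.i.d. terms. By Bernstein's inequality, each centred average has $L^q$ norm at most $C(1+R)^C(\epsilon_t+\epsilon_t^2)$. Minkowski's inequality proves (i).

(ii) Take $g=\dot x_t-v_t(x)$, so that $\mathbb E_xg=0$ and $|g|\le C(1+|z|)$. At the point $x$, we have $\widehat\rho_t=\rho_t\langle1\rangle$ and $\widehat v_t-v_t=\langle g\rangle/\langle1\rangle$. Using Jensen's inequality where the denominator is small,
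$$\langle1\rangle\,|\widehat v_t-v_t|^p\le2^{p-1}|\langle g\rangle|^p+\langle|g|^p\rangle\,\mathbf 1\{\langle1\rangle<\tfrac12\}.$$
By (i), $\|\langle|g|^p\rangle\|_2\le C(1+R)^C$ and $\mathbb P(\langle1\rangle<1/2)\le C(1+R)^C\epsilon_t^{2p}$. The right-hand side therefore has mean at most $C(1+R)^C\epsilon_t^p$. Since $\widehat X_t\sim\widehat\rho_t$ given the data,
$$\mathbb E|D_t|^p\le C\epsilon_t^p\int|\nabla\Phi_{t\to s}(x)|^p(1+R)^C\rho_t(x)\,dx .$$
All moments of $R$ under $\rho_t$ are bounded, because $R\le|z|$. Hölder's inequality and Proposition 4.5, with $q$ slightly above $p$, bound the integral. Exchanging the samples gives the same norm for $D'_t$. ∎

*Proof of Theorem 4.2.* The assumption says that $2\lambda<1$. By (3), (4) and Lemma 4.6,
$$\|\widehat X_1-\widehat X_0\|_2\le Cs+C\int_s^{1/2}(nt^d)^{-1/2}\,dt\le Cs .$$
For the lower bound, the second sample comes within distance $\tau$ of $x_0^{(1)}$ with probability at most $Cn\tau^d$. Take $\tau=cn^{-1/d}$ with $c$ small. ∎

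### 4.5 Linearisation in the Plane

For the rest of this section, $d=2$, so $s=n^{-1/2}$ and $\epsilon_t=s/t$. Set
$$\delta=(\log n)^{-8},\qquad I=[t_-,t_+]=[s/\delta,\ \delta],\qquad \ell=\log\frac{t_+}{t_-}=\tfrac12\log n-16\log\log n,$$
and define
$$H_k(w)=\int_It^{-3}\,w\,k(w/t)\,dt .$$
The next lemma also applies with $G_1$ in place of $k$, in which case $\operatorname{tr}\Sigma_{G_1}=1/(2\pi)$.

**Lemma 4.7 (The integrated kernel).** We have $|H_k|\le C/t_-$. For $y$ interior to $\Omega$, we have $\mathbb E|H_k(y-x_0)|\le C$ and
$$\mathbb E\big[H_kH_k^\top(y-x_0)\big]=\mu(y)\,\ell\,\Sigma_k+O\big(\log(2+1/r(y))\big).$$
Consequently,
$$\int_\Omega\frac{\mathbb E|H_k(y-x_0)|^2}{\mu(y)}\,dy=|\Omega|\,\ell\operatorname{tr}\Sigma_k+O(1). \tag{7}$$

*Proof.* Substituting $u=\varrho/t$ gives
$$H_k(\varrho\theta)=\frac{\theta}{\varrho}\int_{\varrho/t_+}^{\varrho/t_-}u\,k(u\theta)\,du .$$
Since $k(w)\le Ce^{-c|w|^2}$, the last integral equals
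$$\begin{cases}O(\varrho^2/t_-^2),&\varrho<t_-,\\ a(\theta)+O\big(\varrho^2/t_+^2+e^{-c\varrho^2/t_-^2}\big),&\varrho\in I,\\ O\big(e^{-c\varrho^2/t_+^2}\big),&\varrho>t_+.\end{cases}$$
Hence $|H_k(w)|\le C/\max\{|w|,t_-\}$, which gives the first two bounds. Polar integration gives $\int H_kH_k^\top=\ell\,\Sigma_k+O(1)$. Replacing $\mu(y-w)$ by $\mu(y)$ in the expectation costs at most
$$C\int|H_k(w)|^2\min\{1,|w|/r(y)\}\,dw\le C\log(2+1/r(y)).$$
This error is integrable over $\Omega$, which proves (7). ∎

Given the data, couple $\widehat X_{1/2}$ maximally with $X_{1/2}\sim\rho_{1/2}$. The population path $X$ is then independent of the data, and so is $Y=X_0\sim\mu$. By Lemma 4.6(i) with $g=1$,
$$\mathbb P(\widehat X_{1/2}\ne X_{1/2})=\tfrac12\int\mathbb E|\widehat\rho_{1/2}-\rho_{1/2}|\le Cs . \tag{8}$$

**Proposition 4.8 (Linearised displacement).** We have $\|\widehat X_1-\widehat X_0-\Xi\|_2\le Cs\log\log n$, where
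$$\Xi=\frac1{n\mu(Y)}\sum_{i=1}^n\big\{H_k(Y-x_0^{(i)})-H_k(Y-x_1^{(i)})\big\}.$$

*Proof.* By (3), (4) and Lemma 4.6(ii),
$$\Big\|\widehat X_1-\widehat X_0-\int_I(D_t-D'_t)\,dt\Big\|_2\le Cs\log(1/\delta). \tag{9}$$
Fix $t\in I$, and write $Y_t=\alpha Y+\beta m\in\Omega$.

*Step 1: a good event.* Let $F=(\widehat\rho_t-\rho_t,\ \widehat j_t-j_t)$ and
$$Z=\sup_{|x-Y_t|\le t}\big\{|F(x)|+t|\nabla F(x)|\big\}.$$
On this disc, $R\le C$. Each entry of $F$, $t\nabla F$ and $t^2\nabla^2F$ has the form $\rho_t(x)(\langle g\rangle-\mathbb E_xg)$, with $g$ of polynomial growth in $z$. Condition on $Y$, apply Lemma 4.6(i), and use the Sobolev embedding $W^{2,4}\subset C^1$ on the disc rescaled to unit radius. This gives $\|Z\|_4\le C\epsilon_t\le C\delta$.

Let $\mathcal G$ be the event
$$\widehat X_{1/2}=X_{1/2},\qquad r(Y)\ge\sqrt\delta,\qquad \int_s^{1/2}|D_u|\,du\le\frac{s}{\sqrt\delta},\qquad Z\le\sqrt\delta .$$
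The integral has $L^2$ norm at most $Cs\log n$. By (8) and Chebyshev's inequality,
$$\mathbb P(\mathcal G^c)\le C(s+\sqrt\delta+\delta\log^2n+\delta)\le C\sqrt\delta .$$

*Step 2: locate the path.* On $\mathcal G$, we have $U_{1/2}=X_s=Y+O(s)$. Since $\dot U_u=D_u$ and $s\le\delta t$, it follows that $|U_t-Y|\le C\sqrt\delta\,t$.

Consider the population path that leaves $U_t$ at time $s$. It reaches $\widehat X_t$ at time $t$. Its speed is bounded in $\Omega$, so it stays within $Ct\le C\delta$ of $Y$, at distance at least $\sqrt\delta/2$ from $\partial\Omega$. By Lemma 4.3(iii), along this path the velocity is $b(m-Y)+O(\sqrt\delta)$ and $|\nabla v_u|\le C/\sqrt\delta$. Therefore
$$\widehat X_t=Y_t+O(\sqrt\delta\,t),\qquad \nabla\Phi_{t\to s}(\widehat X_t)=\mathbb I+O(\sqrt\delta),\qquad \widehat\rho_t(\widehat X_t)=\mu(Y)+O(\sqrt\delta).$$

Insert these estimates into the identity $\widehat v_t-v_t=\{(\widehat j_t-j_t)-v_t(\widehat\rho_t-\rho_t)\}/\widehat\rho_t$. On $\mathcal G$, we obtain
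$$D_t=\frac{\Psi_t}{\mu(Y)}+O(\sqrt\delta\,Z),\qquad \Psi_t=(\widehat j_t-j_t)(Y_t)-b(m-Y)(\widehat\rho_t-\rho_t)(Y_t).$$
Both $D_t$ and $\Psi_t$ have $L^4$ norm at most $C\epsilon_t$. Hölder's inequality on $\mathcal G^c$ then gives
$$\|D_t-\Psi_t/\mu(Y)\|_2\le C\delta^{1/8}\epsilon_t . \tag{10}$$

*Step 3: project on the first sample.* Given $Y=y$, $\Psi_t$ is the centred average over all cross pairs of
$$\psi(x_0,x_1)=\gamma^{-2}G_1(z)\{\dot\beta(x_1-x_0)+\dot\gamma z-b(m-y)\},$$
where $\gamma z=\alpha tw-\beta(x_1-m)$ and $w=(y-x_0)/t$. Up to errors $O(t(1+|w|))$, the vector $\sigma z$ equals $w-b(x_1-m)$, and the expression in braces equals $w$. As $t\le\delta$ is small,
$$\psi=t^{-2}\big\{w\,G_\sigma(w-b(x_1-m))+O(te^{-c|w|^2})\big\}.$$
It follows that $\|\psi\|_2\le C/t$, that $|\mathbb E[\psi\mid x_1]|\le C$, and that $\|\mathbb E[\psi\mid x_0]-t^{-2}wk(w)\|_2\le C$.

In the Hoeffding decomposition of $\Psi_t$, the doubly centred term thus has norm at most $C/(nt)\le Cs$, and the projection on the second sample has norm at most $Cs$. Hence
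$$\Big\|\Psi_t-\int t^{-3}(Y-x)\,k\Big(\frac{Y-x}{t}\Big)(\widehat\rho_0-\mu)(dx)\Big\|_2\le Cs . \tag{11}$$

*Step 4: integrate.* Since $\delta^{1/8}\int_I\epsilon_t\,dt\le s$, (10) and (11) give
$$\Big\|\int_ID_t\,dt-\frac1{\mu(Y)}\int H_k(Y-x)(\widehat\rho_0-\mu)(dx)\Big\|_2\le Cs .$$
The same argument applies to $D'_t$, with $\widehat\rho_1$ and the same $Y$. Subtracting and using (9) completes the proof. ∎

### 4.6 Comparison with the Optimal Matching

We compare both couplings with one smooth gradient field, following the potential method of Ambrosio, Stra and Trevisan (2019). Put
$$\Gamma(w)=\int_IG_1(w/t)\,\frac{dt}{t},\qquad \phi(x)=\int\frac{\Gamma(x-y)}{\mu(y)}\,(\widehat\rho_1-\widehat\rho_0)(dy).$$
Then $\nabla\Gamma=-H_{G_1}$, $\Gamma(0)=\ell/(2\pi)$ and $\int\Gamma\le1$.

**Lemma 4.9 (An approximate Pythagorean identity).** Let $(P_0,P_1)$ be distributed, given the data, as any coupling of $\widehat\rho_0$ and $\widehat\rho_1$. If $\mathbb E|P_1-P_0|^2\le C\omega_n$, then
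$$\mathbb E|P_1-P_0-\nabla\phi(P_0)|^2=\mathbb E|P_1-P_0|^2-\omega_n+O\Big(\frac{\log\log n}{n}\Big).$$

*Proof.* Expanding the double sum gives
$$\mathbb E[\phi(P_1)-\phi(P_0)]=\mathbb E\int\phi\,d(\widehat\rho_1-\widehat\rho_0)=\frac2n\Big\{|\Omega|\,\Gamma(0)-\mathbb E\frac{\Gamma(x_0-x_1)}{\mu(x_1)}\Big\}=\frac{|\Omega|\ell}{\pi n}+O\Big(\frac1n\Big).$$
Next, condition on $x_0^{(1)}$ in $\nabla\phi(x_0^{(1)})$. Its own term vanishes, because $\nabla\Gamma(0)=0$. The other $2n-1$ terms are independent, and their bounded means cancel in pairs, except for one. By Lemma 4.7,
$$\mathbb E|\nabla\phi(P_0)|^2=\frac{2n-1}{n^2}\int_\Omega\frac{\mathbb E|H_{G_1}(y-x_0)|^2}{\mu(y)}\,dy+O\Big(\frac1n\Big)=\frac{|\Omega|\ell}{\pi n}+O\Big(\frac1n\Big).$$

We now bound the Hessian. We have $|\nabla^2\Gamma(w)|\le C/\max\{|w|,t_-\}^2$ and $|\nabla^3\Gamma|\le Ct_-^{-3}$. Each entry of $\nabla^2\phi(x)$ is thus an average of $n$ centred i.i.d. terms, whose size and variance are at most $Ct_-^{-2}$. Since $nt_-^2=\log^{16}n$, Bernstein's inequality shows that the entry exceeds $1/\log n$ in absolute value with probability at most $2e^{-c\log^{14}n}$.

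A net of mesh $n^{-2}$ then gives $\sup_\Omega|\nabla^2\phi|\le C/\log n$, except on an event of probability at most $n^{-3}$. On that event, $|\nabla^2\phi|\le Cn$. Taylor's formula on the convex set $\Omega$ now yields
$$\mathbb E[\nabla\phi(P_0)\cdot(P_1-P_0)]=\mathbb E[\phi(P_1)-\phi(P_0)]+O(1/n).$$
Expand the square and use $|\Omega|\ell/(\pi n)=\omega_n+O(\log\log n/n)$. ∎

### 4.7 Completion of the Proof

*Proof of Theorem 4.1.* (i) Given $Y$, the summands of $\Xi$ are centred and i.i.d. By Lemma 4.7,
$$\mathbb E|\Xi|^2=\frac2n\big\{|\Omega|\,\ell\operatorname{tr}\Sigma_k+O(1)\big\}=(1+\chi^2)\,\omega_n+O\Big(\frac{\log\log n}{n}\Big).$$
Proposition 4.8 gives the expansion of $\mathbb E\,\mathcal C_n$. Applied to the Brownian bridge, this expansion gives $\mathbb E\mathcal W_n\le(1+o(1))\omega_n$. Lemma 4.9 gives the reverse inequality, because its left-hand side is nonnegative. This recovers the known limit $\mathbb E\mathcal W_n/\omega_n\to1$ and proves (i).

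(ii) Apply Lemma 4.9 to the couplings $(\widehat X_0,T_n(\widehat X_0))$ and $(\widehat X_0,\widehat X_1)$. By (i),
$$\mathbb E|T_n(\widehat X_0)-\widehat X_0-\nabla\phi(\widehat X_0)|^2=o(\omega_n),\qquad \mathbb E|\widehat X_1-\widehat X_0-\nabla\phi(\widehat X_0)|^2=(\chi^2+o(1))\,\omega_n .$$
The triangle inequality in $L^2$ proves (ii).

(iii) Condition on an interior point $Y=y$. By Lemma 4.7, the covariance of $\sqrt{n/\log n}\,\Xi$ tends to $\Sigma_k/\mu(y)$, and each of its summands is bounded by $C/(t_-\sqrt{n\log n})\le C\delta$. The Lindeberg theorem gives the Gaussian limit. Proposition 4.8 lets us replace $\Xi$ by the displacement.

Finally, when the midpoints agree, $\widehat X_s=X_s-\int_s^{1/2}D_t\,dt$. So (3), (8) and Lemma 4.6 show that $\widehat X_0-Y\to0$ in probability, which gives the joint limit. ∎

## 5 Related Work

**Reflection and empirical bridges:** The bridge between two samples, its explicit velocity and the closed population paths are taken from English et al. (2026). The antisymmetry of the velocity also appears in Wang et al. (2026). The closest statistical analysis of the flow itself is that of Mena et al. (2025). They estimate the rectified map through density and regression estimators, prove rates and central limit theorems, and document the blow-up of the velocity gradient near the boundary of a convex support. They use the Alekseev–Gröbner formula, of which Proposition 3.2 is a reflected instance. Our flow runs all the way to the atoms of both samples, and the scales near its ends produce the logarithm and its constant.

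**Probability flows and optimal transport:** Khrulkov et al. (2023) found numerically that a diffusion flow is almost indistinguishable from optimal transport. Lavenant and Santambrogio (2022) showed that the two differ in general, and Hertrich et al. (2025) gave counterexamples for rectified flows. For discrete targets, Pierret et al. (2026) study the cells produced by flow matching, and Han and Lee (2026) show that visible routing differences can carry little excess cost. We know of no earlier result that gives the exact asymptotic cost of a generative flow between two random samples. The use of log-concavity to bound the Jacobian of a flow goes back to Kim and Milman (2012). In Lemma 4.4, the second endpoint adds a nonsymmetric term, which requires the symmetrisation and trace arguments.

**Random matching:** The planar order is due to Ajtai et al. (1984). The constant was predicted by Caracciolo et al. (2014), proved by Ambrosio, Stra and Trevisan (2019), and extended to general domains and densities by Ambrosio, Goldman and Trevisan (2022). We claim no novelty for that limit. Ambrosio, Glaudo and Trevisan (2019) showed that the optimal displacement is close to a smoothed gradient field, and Lemma 4.9 is a version of this principle. Gravitational allocation (Holden et al., 2018) is an earlier explicit flow that attains the optimal order. The kernel $a(\theta)\theta/\varrho$ is of the type introduced by Bogovskiĭ (1979) to invert the divergence.

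## 6 Discussion

Time reflection cancels the macroscopic motion of the empirical bridge. In the plane, what remains is the optimal displacement plus an asymptotically orthogonal error of relative energy $\chi^2$. This error depends on the schedule only through the ratio $b/\sigma$ of its endpoint slopes. It vanishes when noise dominates the first instants of the path. Otherwise, the global shape of $\mu$ sets the directions in which each observation spreads, and it affects the cost at every scale.

**Limitations and open questions:** The two samples share a law whose density is bounded below on a convex support, and schedules with $\dot\gamma_0=0$ are not covered. The error terms decay only logarithmically, and the limit $\sigma\downarrow0$ is taken after $n\to\infty$. The bridge coupling is a mixture of permutations, and Theorem 4.1(ii) concerns the distance to the optimal partner, not equality with it. We make no claim about running time. The exact ratio for $d\ge3$, and whether the amplitude condition of Theorem 4.2 is needed, remain open.
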